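\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\calO}{\mathcal{O}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}_0}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sw}{\mathrm{Sw}}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Adversarially Batched Bandits with Arm-Dependent Update Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
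In the adversarially batched bandit problem of Qiao and Wu, the learner holds one arm between
consecutive update times imposed by the environment. The regret is governed by the $2$-norm of the
batch lengths, and knowing the update times in advance brings essentially no advantage. We ask what
happens when \emph{each arm has its own update times}, and show that both conclusions fail. For
known periodic update times we prove a dichotomy. The minimax regret grows as $\sqrt{T}$ if every two
arms share an update time. Otherwise it is $\widetilde\Theta(\kappa^{1/3}T^{2/3})$, where $\kappa$ is
an explicit packing number. The second case already occurs with two arms and batches of at most two
rounds, although the losses are fixed in advance and switching is never charged. For unknown update
times and $N$ arms, the optimal guarantee in terms of the realized batch lengths $b$ is
$\widetilde\Theta((NT\|b\|_2^2)^{1/3})$. The lower bound holds on instances where a learner who
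knows the update times has regret of order $\sqrt T$.
\end{abstract}

\section{Introduction}

A bandit learner often cannot change its action whenever it likes. A treatment continues until it is
reviewed, and a contract runs until it comes up for renewal. Qiao and Wu~\cite{QW26} model such
constraints by letting the environment cut the horizon into batches of lengths $b_1,\dots,b_B$. In
their version of adversarial bandits, the learner holds one of $N$ arms throughout each batch. They
prove a regret bound of $\calO(\|b\|_2\sqrt{N\log N})$, which is nearly tight unless a few batches
dominate the norm. They also show that it can be attained without knowing the batches in advance.

In that model the update times are the same whichever arm is played. In many applications, however,
they belong to the arm: suppliers have different billing dates, and treatments are reviewed by
different clinics. This work asks whether the $2$-norm still governs the regret when every arm has
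its own \emph{calendar} of update times.

A small example shows that something changes. Suppose that arm~$1$ can be left only after even
rounds, and arm~$2$ only after odd rounds. No batch is longer than two rounds, so
$\|b\|_2\le\sqrt{2T}$. Let arm~$1$ have loss $1$ in even rounds and arm~$2$ have loss $1$ in odd
rounds, with all other losses equal to $0$. Either fixed arm loses in every second round, whereas a
learner who switches loses in two consecutive rounds. The calendars thus hide a switching cost of
$1/2$, and switching costs are known to force regret $\widetilde\Omega(T^{2/3})$~\cite{DDKP14a}. We
determine which periodic calendars allow this effect, how large it is, and how much it helps to know
the calendars.

Our contributions are as follows. Section~\ref{sec:setup} defines the model, and
Section~\ref{sec:results} gives the formal statements.
\begin{itemize}
\item For arbitrary known calendars, we prove a regret bound that adds a \emph{misalignment} term to
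the $2$-norm bound of~\cite{QW26}. This term vanishes when the arms share update times
\emph{pairwise}, even if no time is shared by all of them.
\item We prove a lower bound that matches it for every family of periodic calendars. This gives a
dichotomy between $\sqrt T$ and $T^{2/3}$, and determines the coefficient of $T^{2/3}$ up to
logarithmic factors.
\item For unknown calendars, we show that $(NT\|b\|_2^2)^{1/3}$ takes the place of
$\sqrt N\|b\|_2$. In particular, not knowing the update times can cost a factor of $T^{1/6}$, up to
logarithms.
\end{itemize}

\subsection{Problem Setup}\label{sec:setup}

There are $N\ge2$ arms and $T\ge 2$ rounds. An oblivious adversary fixes losses $\ell_{t,i}\in[0,1]$
for $t\in[T]$ and $i\in[N]$. By \emph{time} $t\in\NN=\{0,1,2,\dots\}$ we mean the instant between
rounds $t$ and $t+1$.

\noindent\textbf{Our model: Arm-Dependent Update Times.}~
Each arm $i$ has a nonempty \emph{calendar} $\calT_i\subseteq\NN$, also fixed in advance. The learner
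makes its first selection at time $0$. If it selects arm $i$ at time $u<T$, it plays $i$ in rounds
$u+1,\dots,v$, where $v$ is the first element of $\calT_i\cup\{T\}$ greater than $u$. These rounds
form a \emph{batch}. At time $v$ the learner observes $\ell_{u+1,i},\dots,\ell_{v,i}$ and selects
again, possibly the same arm. We write $A_t$ for the arm played in round $t$, and
$b=(b_1,\dots,b_B)$ for the batch lengths, which now depend on the learner's choices. The regret is
\[
\Reg=\E\Big[\sum_{t=1}^T\ell_{t,A_t}\Big]-\min_{i\in[N]}\sum_{t=1}^T\ell_{t,i}.
\]
Identical calendars give the adversarial bandit problem of~\cite{QW26}. Following that paper, we call
a learner \emph{batch-aware} if it is given the calendars, and \emph{batch-oblivious} if it only
notices when a batch ends. Both know $N$ and $T$.

\noindent\textbf{Dense and Periodic Calendars.}~
A set of times is \emph{$P$-dense} if it meets every interval of $P$ consecutive times. A calendar
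$\calT_i$ is \emph{$P$-periodic} if $t\in\calT_i\Leftrightarrow t+P\in\calT_i$ for all $t\in\NN$.
Throughout, $C$ is a sufficiently large universal constant, and $\calO(\cdot)$ and $\Omega(\cdot)$
hide only universal constants.

\subsection{Our Results}\label{sec:results}

\subsubsection{Batch-Aware Learners}

Our bounds depend on how many calendars stay far away from one another.

\begin{definition}\label{def:kappa}
Let $W\subseteq\NN$ meet every calendar, and let
$d_W(i,j)=\min\{|u-v|:u\in\calT_i\cap W,\ v\in\calT_j\cap W\}$. The \emph{misalignment} in $W$ is
\[
\kappa(W)=\max_{S\subseteq[N],\,|S|\ge2}\ |S|\cdot\min_{i,j\in S,\ i\ne j}d_W(i,j).
\]
We abbreviate $\kappa=\kappa(\NN)$.
\end{definition}

Thus $\kappa(W)=0$ exactly when every two calendars share a time in $W$. If $W$ is an interval, then
$(|S|-1)\min_{i\ne j} d_W(i,j)\le|W|$ for every $S$, so $\kappa(W)\le2|W|$ for any number of arms.
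Note that $d_W$ need not satisfy the triangle inequality.

\paragraph{Upper Bound.}
A sequence of \emph{windows} is a partition of an initial segment of $\NN$ containing
$\{0,\dots,T-1\}$ into consecutive intervals $W_1,\dots,W_n$, each of which meets every calendar.

\begin{theorem}\label{thm:aware-upper}
For any calendars and any windows $W_1,\dots,W_n$ with lengths $h=(h_1,\dots,h_n)$, there is a
batch-aware learner with
\[
\Reg=\calO\bigg(\|h\|_2\sqrt{N\log N}
+\Big(\|h\|_2^2\sum_{s=1}^n\kappa(W_s)\Big)^{1/3}\log N\bigg).
\]
\end{theorem}

For identical calendars, to which we may add time $0$, we can start a window at each update time. The
second term then vanishes, and we recover the bound of~\cite{QW26}.

\paragraph{Lower Bound.}
Every family of calendars with positive misalignment is hard.

\begin{theorem}\label{thm:aware-lower}
Fix any calendars with $\kappa>0$, and suppose that $T/\log T\ge C\kappa$. For every batch-aware
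learner there are losses on which $\Reg=\Omega\big(\kappa^{1/3}(T/\log T)^{2/3}\big)$.
\end{theorem}

Together, the two theorems classify all periodic calendars.

\begin{corollary}\label{cor:dichotomy}
Fix any $P$-periodic calendars and $T\ge C(NP)^3$, and let $R^*$ be the minimax regret of batch-aware
learners on these calendars.
\begin{enumerate}
\item If every two calendars intersect, then $\Omega(\sqrt{NT})\le R^*\le\calO(\sqrt{NPT\log N})$.
\item Otherwise,
$\Omega\big(\kappa^{1/3}(T/\log T)^{2/3}\big)\le R^*\le\calO\big(\kappa^{1/3}T^{2/3}\log N\big)$.
\end{enumerate}
\end{corollary}

A time common to all arms is therefore not necessary for $\sqrt T$ regret. For instance, the three
calendars $\calT_i=\{t:t\not\equiv i \pmod 3\}$ fall in the first case. Nor is it sufficient that the
arms be connected through shared times: the even/odd example stays in the second case if we add an
arm that can be left at any time.

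\subsubsection{Batch-Oblivious Learners}

\paragraph{Upper Bound.}
Our guarantee for unknown calendars also holds against a stronger opponent. A \emph{reactive
scheduler} chooses each $b_j$ as an arbitrary function of the losses and of the arms selected for
batches $1,\dots,j$.

\begin{theorem}\label{thm:obl-upper}
There is a batch-oblivious learner such that, for all calendars and more generally for every reactive
scheduler,
\[
\Reg=\calO\Big(\E\Big[\big(NT\,\|b\|_2^2\,\log N\big)^{1/3}\Big]\Big).
\]
\end{theorem}

\paragraph{Lower Bound.}
This is tight up to logarithmic factors, even on calendars that are easy for a batch-aware learner.

\begin{theorem}\label{thm:obl-lower}
Let $P\ge5$ and $T/\log T\ge CNP$. For every batch-oblivious learner there are losses and calendars
such that $\bigcap_{i}\calT_i$ is $P$-dense and $\Reg=\Omega\big((NP)^{1/3}(T/\log T)^{2/3}\big)$.
\end{theorem}

On these instances $\|b\|_2^2\le PT$, so Theorem~\ref{thm:obl-lower} matches
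Theorem~\ref{thm:obl-upper}. If we deleted all update times outside $\bigcap_i\calT_i$, the
batch-oblivious learner of~\cite{QW26} would have regret $\calO(\sqrt{NPT\log N})$. Additional update
times can thus make the problem polynomially harder, because they conceal which times are shared.

Table~\ref{tab:rates} lists the resulting worst-case rates. The batch-aware upper bounds follow from
Theorem~\ref{thm:aware-upper} with windows of length $P$. The $\sqrt{NPT}$ lower bounds come from the
first row. The $P^{1/3}T^{2/3}$ lower bound is Theorem~\ref{thm:aware-lower} with $\calT_1=P\NN$ and
$\calT_2=\lfloor P/2\rfloor+P\NN$.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Calendars & Batch-aware & Batch-oblivious\\
\midrule
Identical and $P$-dense~\cite{QW26} & $\sqrt{NPT}$ & $\sqrt{NPT}$\\
Every $\calT_i\cap\calT_j$ is $P$-dense & $\sqrt{NPT}$ & $(NP)^{1/3}T^{2/3}$\\
Every $\calT_i$ is $P$-dense & $\sqrt{NPT}+P^{1/3}T^{2/3}$ & $(NP)^{1/3}T^{2/3}$\\
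\bottomrule
\end{tabular}
\caption{Minimax regret up to logarithmic factors, for $P\ge5$ and $T/\log T\ge CNP$.}
\label{tab:rates}
\end{table}

\subsection{Related Work}

\noindent\textbf{Batched Bandits.}~
Most work on batched bandits lets the learner design the batches~\cite{PRCS16,GHRZ19,EKMM21}. Closest
to ours is~\cite{QW26}, where the batches are imposed but do not depend on the arm. Imposed periods
during which one arm must be held were studied earlier for stochastic rewards~\cite{KSN13}, and
decision times triggered by the rewards were recently studied for Markovian bandits~\cite{HBAV26}.
Arm-dependent delays~\cite{HC22} postpone feedback but leave the learner free to switch. Blocking
bandits~\cite{BSSS19} restrict when an arm can be played again, whereas calendars restrict when it
can be left. We know of no earlier work on arm-dependent calendars with adversarial losses.

\noindent\textbf{Switching Costs.}~
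Both of our lower bounds are reductions from the lower bound of Dekel, Ding, Koren and
Peres~\cite{DDKP14a}, whose sharp form for unit costs was recently found by Gan~\cite{Gan26}. The
idea of simulating a switching cost in a model that has none appears in~\cite{DDKP14b}, for losses
that depend on several recent actions. Our losses depend only on the current arm, and we create the
cost with a telescoping term, as in potential-based reward shaping~\cite{NHR99}. For $P$-dense
calendars with $P$ known, the mini-batching of~\cite{ADT12} readily gives regret
$\widetilde\calO((NP)^{1/3}T^{2/3})$. Theorem~\ref{thm:obl-upper} uses a memoryless variant of that
idea to adapt to the realized $2$-norm.

\noindent\textbf{Movement Costs.}~
Koren, Livni and Mansour~\cite{KLM17} characterize bandits in which switches are charged according to
a fixed metric. Our $\kappa$ is modeled on their packing complexity, and we borrow their idea of
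drawing a random scale for each move. Their theorem does not apply to calendars. The function $d_W$
is not a metric and varies between windows, and a learner may have to wait a whole window to move
between two arms at distance zero. We handle the wait by a symmetry argument. In place of their tree
metrics, we use couplings built from the Motzkin--Straus theorem~\cite{MS65}. Independence numbers
have been used before to bound the variance of loss estimates, in the setting of feedback
graphs~\cite{MS11}.

\section{Batch-Aware Learners}\label{sec:aware}

Fix the windows and write $d_s=d_{W_s}$ and $\kappa_s=\kappa(W_s)$. The \emph{rounds of window $s$}
are $\{u+1:u\in W_s\}$, and $L_{s,i}$ is the total loss of arm $i$ in those rounds. Rounds after $T$
are given zero loss. Our learner holds a random arm $X_s$ at the end of window $s$, and moves from
$X_{s-1}$ to $X_s$ during that window. We first explain when it moves, and then where.

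\noindent\textbf{Symmetric Handoffs.}~
For each window $s$ and each unordered pair of distinct arms $\{i,j\}$, fix times
$a_{ij}\in\calT_i\cap W_s$ and $a_{ji}\in\calT_j\cap W_s$ with $|a_{ij}-a_{ji}|=d_s(i,j)$. The
\emph{handoff} $i\to j$ plays $i$ in the rounds $t\le a_{ij}$ of the window, and $j$ in the others.
The handoff $i\to i$ plays $i$ throughout. Call round $t$ \emph{clean} unless $i\ne j$ and
$\min\{a_{ij},a_{ji}\}<t\le\max\{a_{ij},a_{ji}\}$. Exactly $d_s(i,j)$ rounds are not clean. Given a
positive probability vector $p$, define
\begin{equation}\label{eq:estimate}
\Lhat_{s,i}=\frac1{p_i}\sum_{t\text{ clean round of window }s}\ell_{t,i}\,\ind{A_t=i}.
\end{equation}
If $i\to j$ and $j\to i$ are equally likely, their waiting times offset each other, and only the
rounds that are not clean contribute an error.

\begin{lemma}\label{lem:handoff}
Let $(X,X')$ be a random pair of arms with the same law as $(X',X)$, such that $X\sim p$ and
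$d_s(X,X')\le\delta$ almost surely. Let $Y_s$ be the loss of the handoff $X\to X'$ in window $s$.
Then
\[
\E\,\Lhat_{s,i}\le L_{s,i}\ \text{ for all }i,\qquad
\E\ip{p}{\Lhat_s}\ge\ip{p}{L_s}-\delta,\qquad
\E\,Y_s\le\ip{p}{L_s}+\delta.
\]
\end{lemma}

\begin{proof}
In a clean round $t$, the handoffs $i\to j$ and $j\to i$ either both play their first arm or both
play their second arm. Which case occurs, and whether $t$ is clean, depends only on $\{i,j\}$.
Swapping $X$ and $X'$ in the second case gives
\[
q_{t,i}:=\Pr[A_t=i,\ t\text{ clean}]=\Pr[X=i,\ t\text{ clean}]\le p_i.
\]
Since $\E\,\Lhat_{s,i}=\sum_tq_{t,i}\ell_{t,i}/p_i$, the first claim follows. Next,
$\ip p{L_s}-\E\ip p{\Lhat_s}\le\sum_{t,i}(p_i-q_{t,i})$. The right-hand side is the expected number
of rounds that are not clean, which is at most $\delta$. The last claim follows from the first,
because $Y_s\le\ip p{\Lhat_s}+\delta$.
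\end{proof}

\noindent\textbf{Couplings from Packing Numbers.}~
To keep the variance of the estimates small, the learner must spread its plays over many arms while
making mostly short moves. The next lemma provides such moves without a triangle inequality. Given a
graph on $[N]$, write $i\sim j$ if $i=j$ or if $i$ and $j$ are adjacent. Sums over $i\sim j$ range
over ordered pairs. The Motzkin--Straus theorem~\cite{MS65}, applied to the complement graph, states
that if the independence number is at most $k$, then
\begin{equation}\label{eq:MS}
\sum_{i\sim j}y_iy_j\ge\frac1k\Big(\sum_iy_i\Big)^2\qquad\text{for all }y\in[0,\infty)^N.
\end{equation}

\begin{lemma}\label{lem:coupling}
Consider a graph on $[N]$ with independence number at most $k$, and a positive probability vector
$p$. There is a symmetric nonnegative matrix $F$ with row sums $p$, supported on the pairs $i\sim j$,
such that
\[
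\sum_{i,j}\frac{F_{ij}^2}{p_ip_j}\le k.
\]
\end{lemma}

\begin{proof}
Write $x_+=\max\{x,0\}$, and consider the continuously differentiable concave function
\[
\Psi(f)=4\sum_ip_if_i-\sum_{i\sim j}p_ip_j(f_i+f_j)_+^2,\qquad f\in\mathbb R^N.
\]
Keeping only the diagonal terms gives $\Psi(f)\le\sum_i\big(4p_if_i-4p_i^2(f_i)_+^2\big)$. Each
summand is at most $1$ and tends to $-\infty$ as $|f_i|\to\infty$, so $\Psi$ has a maximizer $f$. Let
$F_{ij}=p_ip_j(f_i+f_j)_+\ind{i\sim j}$. The condition $\nabla\Psi(f)=0$ says exactly that $F$ has
row sums $p$.

Let $\Phi=\sum_{i,j}F_{ij}^2/(p_ip_j)$ and $y_i=p_i(f_i)_+$. On the one hand,
\[
\Phi=\sum_{i,j}F_{ij}(f_i+f_j)=2\sum_ip_if_i\le2\sum_iy_i.
\]
On the other hand, $(f_i+f_j)_+^2\ge4(f_i)_+(f_j)_+$, so~\eqref{eq:MS} gives
\[
\Phi\ge4\sum_{i\sim j}y_iy_j\ge\frac4k\Big(\sum_iy_i\Big)^2\ge\frac{\Phi^2}k.
\]
Hence $\Phi\le k$.
\end{proof}

\noindent\textbf{The Algorithm.}~
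For $k\ge2$, let $G_{s,k}$ be the graph that joins two arms when $d_s(i,j)\le\kappa_s/k$. It has no
independent set of size $k$, since such a set would give $\kappa(W_s)>\kappa_s$ in
Definition~\ref{def:kappa}.

Let $M\ge2$ be a real parameter, and let $2^r$ be the largest power of two that is at most
$\min\{N,M/2\}$. Each window independently receives a random \emph{level} $k_s$. It equals $k$ with
probability $k/M$ for each $k\in\{1,2,4,\dots,2^r\}$, and equals $\infty$ with the remaining
probability. A window of level $1$ is a \emph{reset}, and all other windows are \emph{ordinary}.

\begin{algorithm}[t]
\caption{Exponential Weights with Symmetric Handoffs}\label{alg:aware}
\begin{algorithmic}[1]
\Require Calendars, windows $W_1,\dots,W_n$, parameters $M\ge2$ and $\eta>0$.
\State $p\gets$ uniform distribution; $\Lhat\gets0$; draw $X_0\sim p$;
\For{$s=1,\dots,n$}
  \State Draw the level $k_s$;
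  \If{$k_s=1$} \Comment{reset}
    \State $p_i\gets p_ie^{-\eta\Lhat_i}/\sum_jp_je^{-\eta\Lhat_j}$ for all $i$; $\Lhat\gets0$;
    \State Draw $X_s\sim p$ with fresh randomness;
  \ElsIf{$k_s<\infty$} \Comment{move a distance of at most $\kappa_s/k_s$}
    \State $F\gets$ the matrix of Lemma~\ref{lem:coupling} for $G_{s,k_s}$ and $p$;
    \State Draw $X_s=j$ with probability $F_{X_{s-1},j}/p_{X_{s-1}}$;
  \Else
    \State $X_s\gets X_{s-1}$;
  \EndIf
  \State Play the handoff $X_{s-1}\to X_s$;
  \State \textbf{if} $k_s\ne1$ \textbf{then} $\Lhat\gets\Lhat+\Lhat_s$, with $\Lhat_s$ as
  in~\eqref{eq:estimate};
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:aware} respects the calendars, because it leaves an arm only at an update time of
that arm. The draws for window $s$ can be postponed to the learner's first selection time in $W_s$,
when all the losses it incurred in earlier windows have been revealed.

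The resets cut the ordinary windows into runs, possibly empty, which we call \emph{epochs}. If an
epoch consists of windows $a+1,\dots,a'$, its \emph{states} are $X_a,\dots,X_{a'}$. Let $p^e$ be the
distribution used in epoch $e$, and let $\Lhat^e$ be the sum of its estimates. Let $\E_e$ denote
expectation given all the levels and the states of all earlier epochs. Under this conditioning, $p^e$
is fixed, and the states of the epoch form a Markov chain that starts from $p^e$ and whose steps are
reversible with respect to $p^e$. Thus Lemma~\ref{lem:handoff} applies to each ordinary window, with
$\delta=\kappa_s/k_s$.

\begin{lemma}\label{lem:variance}
Let $\Lambda=4M\log_2(2N)+8N$. Then $\E\sum_e\sum_ip^e_i(\Lhat^e_i)^2\le8\Lambda\|h\|_2^2$.
\end{lemma}

\begin{proof}
Put $\bar h_s=h_s+h_{s+1}$ for $0\le s\le n$, where $h_0=h_{n+1}=0$, so that
$\|\bar h\|_2^2\le4\|h\|_2^2$. Fix an epoch $e$ with states $X_a,\dots,X_{a'}$. Write $p=p^e$, and
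let $K_s$ be the transition matrix used in window $s$. Only $X_{s-1}$ and $X_s$ are played in window
$s$, so $\Lhat^e_i\le\sum_{s=a}^{a'}\bar h_s\ind{X_s=i}/p_i$. Therefore
\begin{equation}\label{eq:trace}
\E_e\sum_ip_i(\Lhat^e_i)^2\le\sum_{s,s'=a}^{a'}\bar h_s\bar h_{s'}\,\theta_{s,s'},
\qquad\text{where }\ \theta_{s,s'}=\sum_i\frac{\E_e\ind{X_s=X_{s'}=i}}{p_i}.
\end{equation}
For $s\le s'$ we have $\theta_{s,s'}=\tr(K_{s+1}\cdots K_{s'})$. Set $\theta_{s,s'}=0$ when $X_s$ and
$X_{s'}$ belong to different epochs.

Conjugating every $K_s$ by $\mathrm{diag}(\sqrt p)$ preserves these traces and makes the matrices
symmetric. They have the eigenvalues of stochastic matrices, so their operator norms are at most $1$.
In particular, $\theta_{s,s'}\le N$. At a finite level $k$, the conjugated matrix has entries
$F_{ij}/\sqrt{p_ip_j}$, so its Frobenius norm is at most $\sqrt k$ by Lemma~\ref{lem:coupling}.
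Suppose that two of the windows $s+1,\dots,s'$ have level at most $k$. Splitting the product between
them writes it as a product of two matrices of Frobenius norm at most $\sqrt k$. By the
Cauchy--Schwarz inequality, $\theta_{s,s'}\le k$ in this case.

Extend the levels to an infinite i.i.d.\ sequence and fix $s$. Let $\tau_k$ be the least $u$ such
that two of $k_{s+1},\dots,k_{s+u}$ are at most $k$. Its law does not depend on $s$, and
$\E\,\tau_k\le2M/k$. If $\theta_{s,s+u}>0$, then none of the windows $s+1,\dots,s+u$ is a reset, so
$\tau_1>u$. Considering the largest finite level $k$ with $\tau_k>u$ gives
\[
\theta_{s,s+u}\le\sum_{v=0}^{r-1}2^{v+1}\,\ind{\tau_{2^v}>u}+N\,\ind{\tau_{2^r}>u}.
\]
Let $z(u)$ be the expectation of the right-hand side. Since $2^r>\min\{N,M/2\}/2$,
\[
\sum_{u\ge0}z(u)\le4Mr+\frac{2NM}{2^r}\le4Mr+\max\{4M,8N\}\le\Lambda.
\]
Summing~\eqref{eq:trace} over the epochs and taking expectations, we obtain the bound
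$\sum_{s,s'}\bar h_s\bar h_{s'}z(|s-s'|)\le2\Lambda\|\bar h\|_2^2\le8\Lambda\|h\|_2^2$.
\end{proof}

\noindent\textbf{The Upper Bound.}~
We use the standard deterministic inequality for exponential weights (see~\cite{BC12}), whose proof
is recalled in Appendix~\ref{app:hedge}.

\begin{lemma}\label{lem:hedge}
Let $x^1,\dots,x^m\in[0,\infty)^N$ and $\eta_1\ge\dots\ge\eta_m>0$. Let $p^e$ be the probability
vector with $p^e_i\propto\exp(-\eta_e\sum_{e'<e}x^{e'}_i)$. Then, for every arm $i^*$,
\[
\sum_{e=1}^m\big(\ip{p^e}{x^e}-x^e_{i^*}\big)
\le\frac{\ln N}{\eta_m}+\sum_{e=1}^m\frac{\eta_e}2\sum_ip^e_i(x^e_i)^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:aware-upper}]
Let $i^*$ be a best arm. Let $\Delta_s=\ip p{L_s}-L_{s,i^*}$, where $p$ is the distribution held just
before $k_s$ is drawn. Put $\Sigma=\sum_s\kappa_s$ and $D=\E\sum_s\kappa_s/k_s=(r+1)\Sigma/M$.

\noindent\textbf{Regret of the distributions.}~
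Apply Lemma~\ref{lem:hedge} to the vectors $\Lhat^e$ and take expectations. The first two claims of
Lemma~\ref{lem:handoff}, together with Lemma~\ref{lem:variance}, give
\[
\E\sum_{s:\,k_s\ne1}\Delta_s\le\frac{\ln N}\eta+4\eta\Lambda\|h\|_2^2+D.
\]
Since $\Delta_s$ is independent of $k_s$, the left-hand side equals $(1-1/M)\,\E\sum_s\Delta_s$. As
$M\ge2$,
\begin{equation}\label{eq:delta}
\E\sum_{s=1}^n\Delta_s\le\frac{2\ln N}\eta+8\eta\Lambda\|h\|_2^2+2D.
\end{equation}

\noindent\textbf{Loss of the handoffs.}~
Let $Y_s$ be the learner's loss in window $s$. For an ordinary window of epoch $e$,
Lemma~\ref{lem:handoff} gives $\E_eY_s\le\ip{p^e}{L_s}+\kappa_s/k_s$.

Now let $s$ be the reset that ends epoch $e$, and let $H_e$ be the number of rounds in that epoch. We
have $p^{e+1}_i\ge p^e_i(1-\eta\Lhat^e_i)$ for all $i$. Hence the total variation distance between
$p^e$ and $p^{e+1}$ is at most $\eta\ip{p^e}{\Lhat^e}\le\eta H_e$. Given the levels and
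$X_0,\dots,X_{s-1}$, we can therefore couple $X_s\sim p^{e+1}$ with an arm $X'\sim p^e$ so that they
differ with probability at most $\eta H_e$. Under $\E_e$, the arms $X_{s-1}$ and $X'$ are independent
with law $p^e$, and $d_s(X_{s-1},X')\le\kappa_s=\kappa_s/k_s$. Applying Lemma~\ref{lem:handoff} to
this pair gives
\[
\E_eY_s\le\ip{p^e}{L_s}+\kappa_s/k_s+\eta h_sH_e.
\]
For $1\le u<s$, the probability that $s$ is a reset and that window $s-u$ belongs to the epoch it
ends is $M^{-1}(1-1/M)^u$. The expected sum of the terms $\eta h_sH_e$ is therefore
\[
\eta\sum_{u\ge1}\frac1M\Big(1-\frac1M\Big)^u\sum_{s>u}h_sh_{s-u}\le\eta\|h\|_2^2.
\]

\noindent\textbf{Choice of parameters.}~
We have shown that $\Reg\le\E\sum_s\Delta_s+D+\eta\|h\|_2^2$. With~\eqref{eq:delta} and
$\eta=\sqrt{(\ln N)/\Lambda}\,/\|h\|_2$, this yields
\[
\Reg\le11\|h\|_2\sqrt{\Lambda\ln N}+3D
=\calO\Big(\|h\|_2\sqrt{N\log N}+\Big(\|h\|_2\sqrt M+\frac\Sigma M\Big)\log N\Big).
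\]
Taking $M=\max\{2,(\Sigma/\|h\|_2)^{2/3}\}$ proves the theorem.
\end{proof}

\noindent\textbf{A Matching Lower Bound.}~
Consider the unbatched bandit game with $k$ arms, $n$ rounds and losses $g_{t,i}\in[0,1]$. For a
player who plays $X_1,\dots,X_n$, let $\Reg_g$ be the expected regret and let
$\Sw=|\{t\ge2:X_t\ne X_{t-1}\}|$. The next lemma is the lower bound of~\cite{DDKP14a}, with the power
of the logarithm that~\cite{Gan26} showed to be sharp for unit costs. Since we need an explicit range
of $\lambda$, we give a proof in Appendix~\ref{app:switching}.

\begin{lemma}\label{lem:switching}
Let $k\ge2$, $\lambda>0$ and $w=\lfloor\log_2n\rfloor+1$, and suppose that $n\ge\lambda kw$. For
every randomized player there is a loss table $g$ with
$\Reg_g+\lambda\,\E\,\Sw\ge\frac1{100}(\lambda k)^{1/3}(n/w)^{2/3}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:aware-lower}]
Let $S$ attain the maximum defining $\kappa$, and write $\kappa=k\delta$ with $k=|S|$. The calendars
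of distinct arms in $S$ are at distance at least $\delta$. For $i\in S$, define the $1$-Lipschitz
function $\phi_i(t)=\min\{\delta,\mathrm{dist}(t,\calT_i)\}$. Given a table $g$ on $[T]\times S$, set
\[
\ell_{t,i}=
\begin{cases}
\frac14\big(1+g_{t,i}+\phi_i(t-1)-\phi_i(t)\big),&i\in S,\\
1,&i\notin S.
\end{cases}
\]
These losses lie in $[0,1]$. By telescoping, every $i\in S$ satisfies
$4\sum_t\ell_{t,i}\le T+\sum_tg_{t,i}+\delta$.

Any learner for $\ell$ yields a player for $g$. Let $X_t$ be the last arm of $S$ among
$A_1,\dots,A_t$, or a fixed arm of $S$ if there is none. The player observes $g_{t,X_t}$, from which
it can compute the learner's feedback.

Let $(u_1,v_1],\dots,(u_m,v_m]$ be, in order, the maximal intervals of rounds during which the
learner stays on one arm of $S$. Let $i_1,\dots,i_m$ be these arms, and let $U$ be the number of
rounds spent outside $S$. In each of those $U$ rounds, $4\ell_{t,A_t}\ge2+g_{t,X_t}$. Hence
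\[
4\sum_t\ell_{t,A_t}\ge T+\sum_tg_{t,X_t}+U+\sum_{l=1}^m\big(\phi_{i_l}(u_l)-\phi_{i_l}(v_l)\big).
\]
For $l<m$, the learner leaves $i_l$ at time $v_l$, so $v_l\in\calT_{i_l}$ and $\phi_{i_l}(v_l)=0$.
For the last interval, $\phi_{i_m}(v_m)\le\delta$. If $i_{l+1}\ne i_l$, then
$\phi_{i_{l+1}}(v_l)=\delta$, and the Lipschitz property gives
\[
\phi_{i_{l+1}}(u_{l+1})+(u_{l+1}-v_l)\ge\delta.
\]
There are at least $\Sw-1$ such indices $l$, and the differences $u_{l+1}-v_l$ add up to at most $U$.
Combining these bounds, we get
\[
4\,\Reg\ge\Reg_g+\delta\,\E\,\Sw-3\delta.
\]
Now choose $g$ by Lemma~\ref{lem:switching}, with $n=T$ and $\lambda=\delta$. Since
$T/\log T\ge Ck\delta$, the lemma applies and its lower bound exceeds $6\delta$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Use $\lceil T/(2P)\rceil\le T/P$ windows of length $2P$. A closest pair of times from two calendars
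is less than $P$ apart, so a shift by a multiple of $P$ moves it into any given window. Hence
$\kappa(W_s)=\kappa$ for all $s$, and in particular $\kappa\le4P$. Theorem~\ref{thm:aware-upper}
gives
\[
R^*=\calO\big(\sqrt{NPT\log N}+\kappa^{1/3}T^{2/3}\log N\big).
\]
In the first case $\kappa=0$, and the lower bound holds even without batching~\cite{ACFS02}. In the
second case $\kappa\ge2$, so the second term dominates for $T\ge C(NP)^3$, and
Theorem~\ref{thm:aware-lower} applies.
\end{proof}

\section{Batch-Oblivious Learners}\label{sec:oblivious}

\noindent\textbf{The Upper Bound.}~
The doubling trick of~\cite{QW26} restarts the learner when the sum of squared batch lengths outgrows
a guess, and its analysis uses that the restart times are deterministic. Here they would depend on
the arms drawn. Algorithm~\ref{alg:obl} instead maintains a \emph{target} arm, which it redraws on a
private memoryless clock, and it moves to the target whenever a batch ends. The clock rate is fixed
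before each target is drawn, so the lifetime of a target is independent of its identity. Let
\[
\beta=(NT\ln N)^{1/3},\qquad Q_j=T+b_1^2+\dots+b_j^2 .
\]
We may assume that $N\ln N\le T$. Otherwise Theorem~\ref{thm:obl-upper} is trivial, because
$\|b\|_2^2\ge T$. This assumption ensures that the probability $\rho$ in the algorithm is at most
$1$. The steps that fall inside a batch do not affect the arm being played, so they can be carried
out when the batch ends and its losses are revealed.

\begin{algorithm}[t]
\caption{Exponential Weights with Memoryless Phases}\label{alg:obl}
\begin{algorithmic}[1]
\State $\Lhat\gets0$; round $1$ starts a phase;
\For{$t=1,\dots,T$}
  \If{round $t$ starts a phase}
    \State $Q\gets Q_j$, where $j$ batches have been completed by time $t-1$;
    \State $\rho\gets\beta Q^{-2/3}$; $\eta\gets(\ln N)/(\beta Q^{1/3})$;
    \State Set $p_i\propto e^{-\eta\Lhat_i}$, and draw the target $V\sim p$;
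  \EndIf
  \State \textbf{if} round $t$ starts a batch \textbf{then} select arm $V$;
  \State \textbf{if} $A_t=V$ \textbf{then} $\Lhat_V\gets\Lhat_V+\ell_{t,V}/p_V$;
  \State With probability $\rho$, let round $t+1$ start a new phase;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:obl-upper}]
Let $U$ be the number of rounds in which the played arm differs from the target. For phase $e$, let
$H_e$ be its length, $x^e$ the increase in $\Lhat$ during it, and $p^e,\rho_e,\eta_e$ its parameters.
In this proof, $\E_e$ conditions on everything that precedes the draw of its target $V_e$.

\noindent\textbf{Regret of the targets.}~
Under $\E_e$, the target $V_e$ is independent of $H_e$, which is a geometric variable truncated at
the horizon. Since $x^e_i\le\ind{V_e=i}\sum_{t\in e}\ell_{t,i}/p^e_i$, we have
\[
\E_e\,x^e_i\le\E_e\sum_{t\in e}\ell_{t,i},\qquad
\E_e\sum_ip^e_i(x^e_i)^2\le N\,\E_eH_e^2\le\frac{2N}{\rho_e}\E_eH_e.
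\]
The last step uses $H_e^2\le2\sum_{1\le u\le v}\ind{H_e\ge v}$ and
$\E_e\ind{H_e\ge v}\le(1-\rho_e)^{v-u}\,\E_e\ind{H_e\ge u}$. The learning rates are nonincreasing,
and every phase satisfies $(\ln N)/\eta_e\le\beta Q_B^{1/3}$ and
$N\eta_e/\rho_e\le\beta Q_B^{1/3}/T$. Moreover, $\sum_eH_e=T$ and
$\sum_e\ip{p^e}{x^e}\ge\sum_t\ell_{t,A_t}-U$. Lemma~\ref{lem:hedge} therefore gives
\[
\Reg\le2\beta\,\E\,Q_B^{1/3}+\E\,U.
\]

\noindent\textbf{Rounds off target.}~
Let $Q^{(j)}$ be the value of $Q$ in the phase that contains the first round of batch $j$. Let $E_j$
be the event that a later round of batch $j$ starts a phase. Then $U\le\sum_jb_j\ind{E_j}$. The length
$b_j$ is determined before the coins inside batch $j$ are tossed. Given the history up to that point,
$E_j$ has probability at most $b_j\beta(Q^{(j)})^{-2/3}$.

Call batch $j$ \emph{regular} if $Q_j\le2Q^{(j)}$, which is determined by the same history. The
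expected contribution of the regular batches is at most
\[
2^{2/3}\beta\,\E\sum_j\frac{Q_j-Q_{j-1}}{Q_j^{2/3}}\le5\beta\,\E\,Q_B^{1/3}.
\]
Let $j_1<j_2<\cdots$ be the remaining batches for which $E_j$ occurs. A phase starts inside batch
$j_{l+1}$, at which point batch $j_l$ is complete. Hence $Q^{(j_{l+2})}\ge Q_{j_l}$, and so
$Q_{j_{l+2}}>2Q_{j_l}$. It follows that
\[
\sum_lb_{j_l}\le\sum_l\sqrt{Q_{j_l}}\le7\sqrt{Q_B}=\calO\big(\beta Q_B^{1/3}\big),
\]
where the last step uses $Q_B\le2T^2$. Thus $\Reg=\calO(\beta\,\E\,Q_B^{1/3})$, and
$Q_B\le2\|b\|_2^2$ finishes the proof.
\end{proof}

\noindent\textbf{A Matching Lower Bound.}~
We hide each common update time among decoys. A learner who is offered a switch cannot tell whether
the current time also belongs to the calendar of its destination.

\begin{proof}[Proof of Theorem~\ref{thm:obl-lower}]
Let $q=\lfloor P/5\rfloor$ and $n=\lfloor T/q\rfloor$. Group the first $nq$ rounds into $n$
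\emph{slots} of $q$ rounds, and give the remaining rounds zero loss. All update times will be
multiples of $q$. We therefore measure time in slots, and write $X_t$ for the arm played in slot $t$.

\noindent\textbf{Calendars and losses.}~
For $f\ge0$, \emph{frame} $f$ consists of the times $3f+1$, $3f+2$ and $3f+3$. Independently for each
frame, choose one of its times $c_f$ uniformly. Then, independently for each arm $i$, choose a
\emph{blocked} time $z_{f,i}$ uniformly from the other two. The calendar of arm $i$ consists of all
times that are not blocked for $i$. Every calendar contains $0,c_0,c_1,\dots$, and consecutive terms
of this sequence are at most $5q\le P$ rounds apart. So $\bigcap_i\calT_i$ is $P$-dense.

Let $\phi_i(t)=1$ if time $t$ is blocked for $i$, and let $\phi_i(t)=0$ otherwise. Given a table $g$
on $[n]\times[N]$, assign to arm $i$, in each round of slot $t$, the loss
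\[
\tfrac13\big(1+g_{t,i}+\phi_i(t-1)-\phi_i(t)\big)\in[0,1].
\]
Let $J$ count the times $t\in[n-1]$ at which the learner switches to an arm for which $t$ is blocked.
A switch at time $t$ requires $\phi_{X_t}(t)=0$. Since $\phi_i(0)=0$ for all $i$, we get
\[
\sum_{t=1}^n\big(\phi_{X_t}(t-1)-\phi_{X_t}(t)\big)=J-\phi_{X_n}(n)\ge J-1.
\]
The same sum for a fixed arm is at most $0$. A player for $g$ can draw the calendars itself and
simulate the learner. In terms of this player, the learner's regret averaged over the calendars is at
least $\frac q3(\Reg_g+\E J-1)$.

\noindent\textbf{A constant fraction of the switches is charged.}~
Fix $g$ and a frame $f$. Condition on the learner's randomness and on the calendars in all earlier
frames. These determine the arm $i=X_{3f+1}$. Condition also on $z_{f,i}$. Until its first switch in
frame $f$, the learner sees only the losses and update times of arm $i$, and these are now
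determined. Hence the conditioning determines whether the learner switches at a time in frame $f$. If
it does, the conditioning also determines the time $t\ne z_{f,i}$ and the destination $j\ne i$ of the
first such switch.

Conditionally, $c_f$ is uniform on the two times other than $z_{f,i}$. Thus $c_f\ne t$ with
probability $1/2$, and in that case $z_{f,j}=t$ with probability $1/2$. The first switch in a frame
is therefore counted by $J$ with probability $1/4$. A frame contains at most three switches, so
$\E J\ge\E\,\Sw/12$.

Finally, choose $g$ by Lemma~\ref{lem:switching}, with $k=N$ and $\lambda=1/12$. Since
$T/\log T\ge CNP$, the lemma applies and its lower bound exceeds $2$. The average regret is then
\[
\Omega\big(qN^{1/3}(n/\log T)^{2/3}\big)=\Omega\big((NP)^{1/3}(T/\log T)^{2/3}\big),
\]
and some realization of the calendars attains at least the average.
\end{proof}

\begin{thebibliography}{DDKP14b}

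\bibitem[ACFS02]{ACFS02}
Peter Auer, Nicol\`o Cesa-Bianchi, Yoav Freund, and Robert E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[ADT12]{ADT12}
Raman Arora, Ofer Dekel, and Ambuj Tewari.
Online bandit learning against an adaptive adversary: from regret to policy regret.
In \emph{ICML}, 2012.

\bibitem[BC12]{BC12}
S\'ebastien Bubeck and Nicol\`o Cesa-Bianchi.
Regret analysis of stochastic and nonstochastic multi-armed bandit problems.
\emph{Foundations and Trends in Machine Learning}, 5(1):1--122, 2012.

\bibitem[BSSS19]{BSSS19}
Soumya Basu, Rajat Sen, Sujay Sanghavi, and Sanjay Shakkottai.
Blocking bandits. In \emph{NeurIPS}, 2019.

\bibitem[DDKP14a]{DDKP14a}
Ofer Dekel, Jian Ding, Tomer Koren, and Yuval Peres.
Bandits with switching costs: $T^{2/3}$ regret. In \emph{STOC}, 2014.

\bibitem[DDKP14b]{DDKP14b}
Ofer Dekel, Jian Ding, Tomer Koren, and Yuval Peres.
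Online learning with composite loss functions. In \emph{COLT}, 2014.

\bibitem[EKMM21]{EKMM21}
Hossein Esfandiari, Amin Karbasi, Abbas Mehrabian, and Vahab Mirrokni.
Regret bounds for batched bandits. In \emph{AAAI}, 2021.

\bibitem[Gan26]{Gan26}
Chenyu Gan.
Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret.
arXiv:2611.29438, 2026.

\bibitem[GHRZ19]{GHRZ19}
Zijun Gao, Yanjun Han, Zhimei Ren, and Zhengqing Zhou.
Batched multi-armed bandits problem. In \emph{NeurIPS}, 2019.

\bibitem[GVW10]{GVW10}
Sascha Geulen, Berthold V\"ocking, and Melanie Winkler.
Regret minimization for online buffering problems using the weighted majority algorithm.
In \emph{COLT}, 2010.

\bibitem[HBAV26]{HBAV26}
Thomas Hira, Victor Boone, Urtzi Ayesta, and Ina Maria Verloop.
Learning in Markovian bandits with non-observable states and constrained decision epochs.
arXiv:2606.27448, 2026.

\bibitem[HC22]{HC22}
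Dirk van der Hoeven and Nicol\`o Cesa-Bianchi.
Nonstochastic bandits and experts with arm-dependent delays. In \emph{AISTATS}, 2022.

\bibitem[KLM17]{KLM17}
Tomer Koren, Roi Livni, and Yishay Mansour.
Multi-armed bandits with metric movement costs. In \emph{NeurIPS}, 2017.

\bibitem[KSN13]{KSN13}
Junpei Komiyama, Issei Sato, and Hiroshi Nakagawa.
Multi-armed bandit problem with lock-up periods. In \emph{ACML}, 2013.

\bibitem[MS11]{MS11}
Shie Mannor and Ohad Shamir.
From bandits to experts: On the value of side-observations. In \emph{NeurIPS}, 2011.

\bibitem[MS65]{MS65}
Theodore S. Motzkin and Ernst G. Straus.
Maxima for graphs and a new proof of a theorem of Tur\'an.
\emph{Canadian Journal of Mathematics}, 17:533--540, 1965.

\bibitem[NHR99]{NHR99}
Andrew Y. Ng, Daishi Harada, and Stuart Russell.
Policy invariance under reward transformations: Theory and application to reward shaping.
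In \emph{ICML}, 1999.

\bibitem[PRCS16]{PRCS16}
Vianney Perchet, Philippe Rigollet, Sylvain Chassang, and Erik Snowberg.
Batched bandit problems. \emph{The Annals of Statistics}, 44(2):660--681, 2016.

\bibitem[QW26]{QW26}
Mingda Qiao and Kerui Wu.
Adversarially batched online learning. arXiv:2611.17500, 2026.

\end{thebibliography}

\appendix

\section{Discussion}

The rate $T^{2/3}$ requires bandit feedback. Commitment to a single arm does not cause it alone.

\begin{remark}
Suppose that the calendars are $P$-dense and that the losses of all arms are revealed after each
batch. For $\eta\in(0,1/2]$, the shrinking dartboard algorithm~\cite{GVW10} has expected regret
$\calO((\log N)/\eta+\eta T)$ and makes $\calO(\eta T)$ switches in expectation. A learner who copies
its current arm at every selection time loses at most $P$ more per switch. Tuning $\eta$ gives regret
$\calO(\sqrt{PT\log N})$, whatever the misalignment.
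\end{remark}

Several questions remain open. Our bounds match only up to logarithmic factors, and the first case of
Corollary~\ref{cor:dichotomy} does not identify the coefficient of $\sqrt T$ for a given family of
calendars. For aperiodic calendars, Theorem~\ref{thm:aware-upper} is nearly tight over each class in
Table~\ref{tab:rates}, but we do not claim that it is tight for every family. Our upper bounds use
the individual losses within a batch. We have not treated the case where only their sum is revealed,
although the lower bounds carry over to it. Finally, we do not know what a single batch-oblivious
learner can guarantee on arbitrary calendars if it must keep the $2$-norm bound on identical ones.

\section{Proofs of the Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:hedge}}\label{app:hedge}

Let $S^e=x^1+\dots+x^e$ and $\Phi_\eta(x)=-\frac1\eta\ln\big(\frac1N\sum_ie^{-\eta x_i}\big)$. The
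inequalities $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\ln y\le y-1$ give
\[
\Phi_{\eta_e}(S^e)-\Phi_{\eta_e}(S^{e-1})
=-\frac1{\eta_e}\ln\sum_ip^e_i\exp(-\eta_ex^e_i)
\ge\ip{p^e}{x^e}-\frac{\eta_e}2\sum_ip^e_i(x^e_i)^2.
\]
By the power mean inequality, $\Phi_\eta(x)$ is nonincreasing in $\eta$. The left-hand sides
therefore sum to at most $\Phi_{\eta_m}(S^m)\le S^m_{i^*}+(\ln N)/\eta_m$. \qed

\subsection{Proof of Lemma~\ref{lem:switching}}\label{app:switching}

We use the multi-scale random walk and the argument of~\cite{DDKP14a}. For $t\in[n]$, let $\pi(t)$ be
$t$ minus the largest power of two that divides $t$. Let $Z_0=0$ and $Z_t=Z_{\pi(t)}+\xi_t$, where
the $\xi_t$ are independent centered Gaussians of variance $\sigma^2=1/(144w)$. Each $Z_t$ is a sum
of at most $w$ of them, so $\Pr[|Z_t|>1/4]\le0.003$. The intervals $(\pi(t),t]$ are distinct dyadic
intervals, so each round lies in at most $w$ of them.

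Let $\varepsilon=\frac1{16}\big(\lambda k/(nw^2)\big)^{1/3}\le\frac1{16}$, and let $\chi$ be a
uniformly random arm. Define $g_{t,i}$ by clipping $\frac12+Z_t-\varepsilon\ind{i=\chi}$ to $[0,1]$.
Arm $\chi$ is best in every round, by a margin between $0$ and $\varepsilon$. By averaging, it
suffices to prove the bound in expectation over $g$ for a deterministic player.

Let $m=\varepsilon n/\lambda$, and modify the player so that it stops switching after
$\lfloor m\rfloor$ switches. Whenever this changes the play, the original player pays more than
$\varepsilon n$ for its switches. Hence, on every table, its regret plus $\lambda\,\Sw$ is at least
the regret of the modified player. It remains to bound the latter.

Let $\mathbb P_i$ be the law of the unclipped observations $O_t=Z_t-\varepsilon\ind{X_t=\chi}$ given
$\chi=i$, and let $\mathbb P_0$ be their law when no arm is shifted. Put $O_0=0$ and $X_0=0$. Let
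$m_i$ count the rounds $t$ with $\ind{X_t=i}\ne\ind{X_{t-1}=i}$, so that $\sum_im_i\le2m+1$. Given
the past, $O_t-O_{\pi(t)}$ is Gaussian with variance $\sigma^2$. Its mean is $0$ under $\mathbb P_0$,
and $-\varepsilon(\ind{X_t=i}-\ind{X_{\pi(t)}=i})$ under $\mathbb P_i$. The latter is nonzero for at
most $wm_i$ values of $t$. By the chain rule,
$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le72w^2\varepsilon^2\,\E_{\mathbb P_0}m_i$. The inequalities
of Pinsker and Jensen now give
\[
\Big(\frac1k\sum_i\mathrm{TV}(\mathbb P_0,\mathbb P_i)\Big)^2
\le\frac{36w^2\varepsilon^2(2m+1)}k
=\frac{72}{4096}+\frac{36}{256k}\Big(\frac{\lambda kw}n\Big)^{2/3}<0.09 .
\]
Thus $\Pr[X_t=\chi]\le1/k+0.3\le0.8$ in every round. A round with $X_t\ne\chi$ and $|Z_t|\le1/4$
contributes exactly $\varepsilon$ to the regret. The expected regret is therefore at least
$0.197\,\varepsilon n\ge\frac1{100}(\lambda k)^{1/3}(n/w)^{2/3}$. \qed

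\end{document}
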